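# Minimax Smooth Bootstrap Estimation of the Mean Integrated Squared Error over Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_n(h)$ be the MISE of a kernel density estimator with bandwidth $h$ and a symmetric, square integrable kernel of exact order $s$. Bose and Dutta showed that a smooth bootstrap estimator $M_n^*$ satisfies $E[M_n^*/M_n-1]^2=O(h_n)$. They require at least $s+1$ derivatives of the density, and their conditions force $h_n\ge cn^{-1/(2s+2)}$. We determine the minimax order of this risk for every $h>0$ and every smoothness $\beta>0$. The classes are sufficiently large Sobolev balls of uniformly bounded densities whose $L_2$ norms are bounded away from zero. Over these classes the whole MISE curve can be estimated consistently in relative mean square, with the supremum over all $h>0$ inside the expectation, if and only if $\beta>s/2$. We find the exact rate in this range and show that a smooth bootstrap attains it. The mean squared relative error is $O(1/n)$ once $\beta\ge 2s+1/4$. A data based auxiliary bandwidth attains these rates up to a logarithmic factor. For $s/2<\beta<2s+1/4$, no estimator of the curve that is root-$n$ accurate at smooth densities can avoid this factor.

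**Keywords and Phrases:** Kernel density estimator, MISE, smooth bootstrap, relative error, minimax rate, adaptation.

**AMS Subject Classification:** 62G07, 62G09, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a square integrable density $f$. The *kernel density estimator* with kernel $K$ and bandwidth $h$, and its *mean integrated squared error (MISE)*, are
$$K_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big),\qquad M_n(h)=M_n(h;f)=\int E[K_n(y)-f(y)]^2dy .$$
A *smooth bootstrap* estimates $M_n(h)$ by $M_n(h;\tilde g)$, where $\tilde g$ is a resampling density computed from the data. The usual choice of $\tilde g$ is a second kernel estimator, with *auxiliary kernel* $K^0$ and *auxiliary bandwidth* $\lambda_n$. We write $M_n^*(h)$ for the resulting estimator.

For kernels of order $s$, the main theorem of Bose and Dutta [2] states that
$$E[M_n^*-M_n]^2=o(n^{-2})+O(h_n^{4s+1}),\qquad E\Big[\frac{M_n^*}{M_n}-1\Big]^2=O(h_n)\tag{1}$$
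along a sequence $h=h_n$. Their density has at least $s+1$ square integrable derivatives. Their bandwidths satisfy $\limsup n\lambda_n^{2s+2}<\infty$ and $\liminf n\lambda_n^{2s+1}h_n>1$, which together imply $h_n\ge cn^{-1/(2s+2)}$. So (1) does not cover the usual optimal order
$$h_*=n^{-1/(2s+1)},$$
and for $s=2$ its relative bound is never smaller in order than $n^{-1/6}$.

Most other work on the bootstrap MISE aims at its minimizer. This includes Taylor [21], Faraway and Jhun [12], Cao [7], Chacón, Montanero and Nogales [8], Delaigle and Gijbels [10] and Bose and Dutta [3]. For very smooth densities, root-$n$ bandwidth selectors were obtained by Chiu [9] and by Hall, Marron and Park [15]. Hall and Marron [14] gave lower bounds for bandwidth selection. In that problem, an error in the criterion that does not depend on $h$ is harmless. It matters when the value of the MISE is to be reported.

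The closest optimality results concern quadratic functionals. Bickel and Ritov [1] found the rate $n^{-1/2}+n^{-4(\beta-s)/(4\beta+1)}$ for estimating $\int (f^{(s)})^2$ at smoothness $\beta>s$. Spectral cut-off estimators and more general weights are studied by Butucea [5], Singh, Sriperumbudur and Póczos [20] and Neubert, Comte and Johannes [19]. The logarithmic cost of adaptation was found by Efromovich and Low [11]; see also Laurent [18], Cai and Low [6] and Giné and Nickl [13]. These results treat a fixed functional under absolute error. In our problem the functional changes with $n$ and $h$, the error is divided by the unknown target, and all bandwidths are considered together. We use the tools of this literature, but we know of no earlier determination of the minimax relative risk for the MISE.

In Section 2 we obtain that risk over Sobolev classes, first at each bandwidth and then for the whole curve. For $s=2$, under the conditions of [2] on $f$ and $K$, the mean squared relative error becomes $O(n^{-8/13})$ simultaneously over all $h>0$. We also sharpen (1) for $M_n^*$ itself. In Section 3 we choose the auxiliary bandwidth from the data, and we show that the rates for the curve can be attained by resampling from a true probability density. Section 4 contains the proofs.

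## 2 Main results

Let $\phi$ be the characteristic function of $f$. Put $\rho=|\phi|^2$ and $\kappa(u)=\int K(x)\cos(ux)\,dx$.

**Assumption A.** (On the density.) For some $\beta>0$ and $L\ge1$, $f$ belongs to the class $\mathcal F=\mathcal F_\beta(L)$ of densities with
$$\|f\|_\infty\le L,\qquad \|f\|_2^2\ge 1/L,\qquad \int_0^\infty t^{2\beta}\rho(t)\,dt\le L .$$

**Assumption B.** (On the kernel.) $K$ is symmetric and square integrable, and $\int K=1$. For an even integer $s\ge2$ we have $\int|x^sK(x)|dx<\infty$, $\int x^jK(x)dx=0$ for $0<j<s$, and $\int x^sK(x)dx\neq0$.

**Remark 1** (i) The lower bound on $\|f\|_2$ fixes the scale against which $h$ is measured. Every bounded density in the Sobolev space $H^\beta$ satisfies Assumption A for some $L$. No moments are needed. The densities of [2] satisfy it with $\beta=s+1$.

(ii) Assumption B is the kernel assumption of [2] with one moment fewer. The condition $\int x^sK\ne0$ is also used there, in the proof of the relative bound in (1).

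By Plancherel's identity,
$$M_n(h)=\frac{\|K\|_2^2}{nh}+\frac1\pi\int_0^\infty W_h(t)\rho(t)\,dt,\qquad W_h(t)=\{1-\kappa(ht)\}^2-\frac{\kappa(ht)^2}{n}.\tag{2}$$
Let $\hat\phi$ be the empirical characteristic function and $\kappa_0$ the Fourier transform of $K^0$. The estimator $M_n^*$ replaces $\rho(t)$ in (2) by $|\kappa_0(\lambda_nt)\hat\phi(t)|^2$. We take $K^0(x)=\sin x/(\pi x)$ and $\lambda_n=2^{-J}$, and delete the diagonal terms. This gives
$$\hat M_J(h)=\frac{\|K\|_2^2}{nh}+\frac1\pi\int_0^{2^J}W_h(t)\hat\rho(t)\,dt,\qquad \hat\rho(t)=\frac1{n(n-1)}\sum_{i\ne k}\cos t(X_i-X_k).\tag{3}$$
Criteria of this type go back to [9] and [15].

To state the rates, put $\bar h=h\wedge1$. For $\ell\in\{1,\log n\}$ define
$$T_\ell=\big(n/\sqrt\ell\big)^{2/(4\beta+1)},\qquad m(h)=\frac1{nh}+\bar h^{2s},$$
$$a(h)=\frac1{\sqrt n}\Big[\bar h^{2s}+\frac1n+\big(\bar h^\beta\wedge\sqrt{m(h)}\big)\mathbf 1\{nh^{2\beta+1}\ge1\}\Big],$$
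$$b_\ell(h)=T_\ell^{-2\beta}\Big[(1\wedge hT_\ell)^{2(s\wedge\beta)}+\frac1n\Big],$$
and
$$\psi_\ell(h)=\frac{a(h)+b_\ell(h)}{m(h)},\qquad \Psi_\ell=n^{-1/2}+(T_\ell\wedge h_*^{-1})^{2s}\,T_\ell^{-2\beta}.$$
The risks of an estimator $S(\cdot)$, at one bandwidth and for the whole curve, are
$$r_f(S,h)=\Big(E\Big[\frac{S(h)}{M_n(h)}-1\Big]^2\Big)^{1/2},\qquad R_f(S)=\Big(E\sup_{h>0}\Big[\frac{S(h)}{M_n(h)}-1\Big]^2\Big)^{1/2}.$$

Assumption B is in force throughout, and all statements are for $n\ge n_0$. Unless stated otherwise, $n_0$ and the positive constants $c,C$ depend only on $K,\beta,L$. In particular they do not depend on $h$ or $f$. Let $J_\beta=\lceil\log_2T_1\rceil$.

**Theorem 1** *Let $\beta>0$. For every $h>0$:*

*(i) $\sup_{f\in\mathcal F}r_f(\hat M_{J_\beta},h)\le C\psi_1(h)$.*

*(ii) If $L\ge L_0$, a constant depending only on $\beta$, then every estimator $S$ satisfies $\sup_{f\in\mathcal F}r_f(S,h)\ge c\,\{1\wedge\psi_1(h)\}$.*

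The estimator $S=0$ has risk one. So for $L\ge L_0$ the minimax risk has the exact order $1\wedge\psi_1(h)$, uniformly in $h$.

**Theorem 2** *(i) If $\beta>s/2$, then $\sup_{f\in\mathcal F}R_f(\hat M_{J_\beta})\le C\Psi_1$, and*
$$\Psi_1\asymp\begin{cases}n^{\frac1{4\beta+1}-\frac1{2s+1}},& s/2<\beta\le s+\frac14,\\[2pt] n^{-\frac{4(\beta-s)}{4\beta+1}},& s+\frac14\le\beta\le2s+\frac14,\\[2pt] n^{-1/2},&\beta\ge2s+\frac14.\end{cases}\tag{4}$$

*(ii) If $\beta>0$ and $L\ge L_0$, then every estimator $S$ satisfies*
$$\sup_{f\in\mathcal F}R_f(S)\ge\sup_{f\in\mathcal F}r_f(S,h_*)\ge c\,(1\wedge\Psi_1).$$
*For $\beta\le s/2$ the right side equals $c$.*

**Remark 2** (i) Up to constants, the whole curve is no harder to estimate than its value at $h_*$. One auxiliary bandwidth serves every $h$ and every $K$.

(ii) The last two rates in (4) are those of [1] for $\int(f^{(s)})^2$. The first is different, and it tends to zero even for $s/2<\beta<s$, where that integral can be infinite. For a second order kernel, Sobolev smoothness greater than one is necessary and sufficient for uniform consistency.

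**Comparison with the estimator of Bose and Dutta.** Take $\beta=s+1$ and $h\le1$. Then $M_n(h)\le Cm(h)$ and $a(h)+b_1(h)\le C(n^{-3/2}+h^{2s}n^{-4/(4s+5)})$. Theorems 1 and 2 therefore replace (1) by
$$E[\hat M_{J_\beta}(h)-M_n(h)]^2=O\big(n^{-3}+h^{4s}n^{-8/(4s+5)}\big),\qquad R_f(\hat M_{J_\beta})^2=O\big(n^{-8/(4s+5)}\big).$$
There is no lower limit on $h$. In the range covered by (1), both bounds are smaller by a power of $n$.

The relative bound in (1) can also be improved without changing the estimator.

**Proposition 1** *Let $f\in\mathcal F_{s+1}(L)$ and $0<\lambda_n\le1$. Let $K^0$ be a density in $H^s$ with $\int|x|^rK^0(x)dx<\infty$, where $r=1$ or $2$. Then, with $C$ depending also on $K^0$,*
$$R_f(M_n^*)\le C\Big(\lambda_n^r+\frac1{n\lambda_n^{2s+1}}\Big).$$

The bandwidth conditions of [2] give $(n\lambda_n^{2s+1})^{-1}=O(h_n)$ and $\lambda_n=O(h_n)$. Thus for such $K^0$, which include the normal density, $O(h_n)$ in (1) improves to $O(h_n^2)$. This holds even with the supremum over all bandwidths inside the expectation.

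## 3 Implementing Smooth Bootstrap

The cut-off $J_\beta$ depends on $\beta$. To remove this dependence, we stop at the last block of frequencies that carries detectable energy. The rule is in the spirit of Chiu's cut-off [9], with thresholds of the size used in [11], [13] and [18].

Let $I_0=[0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$. Put
$$J_-=\lceil\log_2(\log^2n)\rceil,\qquad J_+=\lfloor\log_2(n^2/\log^4n)\rfloor,$$
$$\tau_j=\frac{\sqrt{2^j\log n}}{n},\qquad \hat\nu=\Big(\frac1\pi\int_0^{2^{J_-}}|\hat\phi|^2\Big)^{1/2}.$$
Let $\hat J$ be the largest $j\in(J_-,J_+]$ such that
$$\int_{I_j}\hat\rho(t)\,dt>20\,\hat\nu\,\tau_j,\tag{5}$$
with $\hat J=J_-$ if there is none. Write $\hat M=\hat M_{\hat J}$. The rule involves none of $\beta$, $L$, $K$ and $h$. The constant 20 is chosen for the proof and has not been tuned numerically.

Fix a compactly supported $C^\infty$ density $f_0$ that equals $1/2$ on $[0,1]$.

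**Theorem 3** *(i) For $\beta>0$ and $h>0$, $\sup_{f\in\mathcal F}r_f(\hat M,h)\le C\psi_{\log n}(h)$.*

*(ii) For $\beta>s/2$, $\sup_{f\in\mathcal F}R_f(\hat M)\le C\Psi_{\log n}$. This is $O(n^{-1/2})$ if $\beta>2s+1/4$.*

*(iii) Let $\beta,\delta,h>0$ and $L\ge L_0$. If $r_{f_0}(S,h)\le n^{-\delta}\{1\wedge\psi_{\log n}(h)\}$, then*
$$\sup_{f\in\mathcal F}r_f(S,h)\ge c\,\{1\wedge\psi_{\log n}(h)\}.$$
*In (iii), $c$ and $n_0$ depend also on $\delta$.*

**Remark 3** Let $s/2<\beta<2s+1/4$ and $L\ge L_0$, and take $h=h_*$ in (iii). By (9) below, every estimator with $R_{f_0}(S)=O(n^{-1/2})$ has maximal risk at least $c\Psi_{\log n}$ on $\mathcal F$. So the logarithm in (ii) is the exact cost of adaptation in this range. We do not claim this at $\beta=2s+1/4$.

Formula (3) needs no Monte Carlo step, but it need not be the MISE of any probability density. The next construction gives an estimator that is. It is an existence result, and we make no claim about its computational cost.

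Enumerate the finite normal mixtures with rational parameters as $g_1,g_2,\dots$, with $g_1$ standard normal. For $S=\hat M_{J_\beta}$ or $S=\hat M$, put
$$d(g)=\sup_{h>0}\big|S(h)/M_n(h;g)-1\big| .$$
Take the first $g_i$ with $d(g_i)<\inf_kd(g_k)+1/n$. Set $\tilde g=g_i$ if $d(g_i)\le1/2$, and $\tilde g=g_1$ otherwise.

**Theorem 4** *Let $\beta>s/2$. The smooth bootstrap estimator $\tilde M(h)=M_n(h;\tilde g)$ satisfies $\sup_{f\in\mathcal F}R_f(\tilde M)\le C\Psi_1$ if $S=\hat M_{J_\beta}$, and $\sup_{f\in\mathcal F}R_f(\tilde M)\le C\Psi_{\log n}$ if $S=\hat M$.*

## 4 Proof of Theorems

We begin with some elementary bounds and four lemmas. Write $\|Y\|_E=(EY^2)^{1/2}$. We drop $h$ and $\ell$ from the notation when no confusion can arise. Throughout, $J$ is a nonrandom integer with $T\le2^J\le CT$. Put
$$q(t)=(1\wedge ht)^{2s}+\frac1n,\qquad e_j=\int_{I_j}\rho .$$
Assumption A gives $e_j\le C2^{-2\beta j}$.

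Under Assumption B, $K$ is integrable, $\kappa(u)\to0$ as $u\to\infty$, and $\{1-\kappa(u)\}/u^s$ has a nonzero limit as $u\to0$. Moreover, for $u\ge0$,
$$|1-\kappa(u)|\le C(1\wedge u^s),\qquad|\kappa'(u)|\le C(1\wedge u^{s-1}).\tag{6}$$
From (6) and the definitions,
$$|W_h(t)|\le Cq(t),\qquad m\ge h_*^{2s}=\frac1{nh_*}\ge\frac1n,\qquad q(t)\le2m\,(1\vee t)^{2s}.\tag{7}$$

We have $T^{-2\beta}=\sqrt{\ell T}/n$. With $\gamma=s\wedge\beta$, we also have $(1\wedge ht)^{2s}\le(1\wedge hT)^{2\gamma}(t/T)^{2\gamma}$ for $t\ge T$. Hence
$$q(T)\frac{\sqrt{\ell T}}n\le b,\qquad \frac b2\le\max_{t\ge T}q(t)t^{-2\beta}\le b.\tag{8}$$
The lower bound in (8) follows by evaluating at $t=T$ and $t=T\vee h^{-1}$.

Finally,
$$\sup_{h>0}\frac{b(h)}{m(h)}\le2\Psi,\qquad\psi(h_*)\ge\frac\Psi2.\tag{9}$$
To see this, note that $m(h_*)=2h_*^{2s}$ and $a(h_*)\ge n^{-1/2}h_*^{2s}$. If $T\ge1/h_*$, use $b(h)\le2T^{-2\beta}$, $b(h_*)\ge T^{-2\beta}$ and (7). If $T<1/h_*$, then $\beta>s$ because $n$ is large. In that case $b=q(T)T^{-2\beta}$, and (7) again gives (9).

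**Lemma 1** *For $f\in\mathcal F$ and $h>0$, we have $M_n(h)\ge c\,m(h)$ and $\int_0^\infty W_h^2\rho\le CM_n(h)$.*

***Proof of Lemma 1*** Write $M_n=V+B$, where $V\ge0$ is the integrated variance and
$$B=\frac1\pi\int_0^\infty\{1-\kappa(ht)\}^2\rho(t)dt .$$
We have $V\ge\|K\|_2^2/(nh)-L\|K\|_1^2/n$. This is at least $c/(nh)$ for $h$ below a fixed constant, while $1/(nh)\le C\bar h^{2s}$ for all other $h$. For the first claim it is therefore enough to show that $B\ge c\bar h^{2s}$.

Since $\int_0^\infty\rho\ge\pi/L$ and $\rho\le1$, we have $\int_{1/L}^\infty\rho\ge2/L$. Choose $H$ so that $|\kappa(u)|\le1/2$ for $u\ge H/L$. Then $B\ge c$ for $h\ge H$.

Now let $h\le H$. Choose $\delta_0>0$ so that $\{1-\kappa(u)\}^2\ge cu^{2s}$ on $[0,H\delta_0]$. We use Wiener's classical argument for positive definite functions. The function $\omega(t)=(1-|t|/\delta_0)_+$ has a nonnegative Fourier transform $\hat\omega$. With $Y=X_1-X_2$, for every real $z$,
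$$\int\omega(t-z)\rho(t)dt=E[e^{izY}\hat\omega(Y)]\le E\hat\omega(Y)=\int\omega\rho\le2\int_0^{\delta_0}\rho .$$
The Sobolev bound gives a constant $A_0$ with $\int_0^{A_0}\rho\ge1/L$. The translates of $\omega$ by integer multiples of $\delta_0$ sum to one, and boundedly many of them meet $[0,A_0]$. Hence $\int_0^{\delta_0}\rho\ge2c_1$ for a constant $c_1>0$. It follows that $\int_{c_1}^{\delta_0}\rho\ge c_1$, so $B\ge c(hc_1)^{2s}c_1$.

The second claim follows from the first and the bound $W_h(t)^2\le C[\{1-\kappa(ht)\}^2+n^{-2}]$. $\square$

For a bounded real function $\chi$ supported in $[0,A]$, put $D(\chi)=\int\chi(\hat\rho-\rho)$. This is a centred $U$-statistic. We write its Hoeffding decomposition as $D(\chi)=\Lambda(\chi)+U(\chi)$, where $\Lambda$ is the linear part and $U$ is the degenerate part. Both parts are linear in $\chi$ and bounded in absolute value by $4\|\chi\|_1$.

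**Lemma 2** *Let $f\in\mathcal F$.*

*(i) We have*
$$\|\Lambda(\chi)\|_E\le C\Big(\frac1n\int\chi^2\rho\Big)^{1/2},\qquad\|U(\chi)\|_E\le\frac{C\|\chi\|_2}n,\qquad\|\hat\rho(t)-\rho(t)\|_E\le C\Big(\frac{|\phi(t)|}{\sqrt n}+\frac1n\Big).$$

*(ii) For $x>0$, each of the following holds with probability at least $1-6e^{-x}$:*
$$|\Lambda(\chi)|\le C\Big(\sqrt{\frac xn}+\frac{x\sqrt A}n\Big)\Big(\int\chi^2\rho\Big)^{1/2},$$
$$|U(\chi)|\le3\|f\|_2\|\chi\|_2\sqrt{\frac{2\pi x}{n(n-1)}}+C\Big(\|\chi\|_\infty\frac xn+\|\chi\|_2\frac{x^{3/2}}{n^{3/2}}+\|\chi\|_1\frac{x^2}{n^2}\Big).$$

***Proof of Lemma 2*** The kernel of the $U$-statistic is $k(y-z)$, where $k(y)=\int\chi(t)\cos(ty)dt$. The Fourier transform of $k$ is $\pi\chi(|t|)$. With $k_1=k*f$, we have $\Lambda=2n^{-1}\sum_i\{k_1(X_i)-Ek_1(X_i)\}$, and
$$\|k\|_2^2=\pi\|\chi\|_2^2,\qquad Ek_1(X_1)^2\le\pi L\int\chi^2\rho,\qquad\|k_1\|_\infty^2\le A\int\chi^2\rho .$$
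The bounds on $\Lambda$ follow, using Bernstein's inequality for (ii).

Let $g(y,z)$ be the doubly centred version of $k(y-z)$. The density of $X_1-X_2$ is bounded by $\|f\|_2^2$, so $Eg^2\le\pi\|f\|_2^2\|\chi\|_2^2$. This gives the bound on $\|U\|_E^2=Eg^2/\binom n2$. The same variance formulas, applied to the kernel $\cos t(y-z)$, give the last bound in (i).

For the tail of $U$ we use Theorem 3.4 of Houdré and Reynaud-Bouret [16], in the form stated in [13], with $\varepsilon=1/4$. For a bounded, symmetric, degenerate kernel $g$, it gives with probability at least $1-6e^{-x}$
$$\Big|\sum_{i<j}g(X_i,X_j)\Big|\le3\sqrt{\tbinom n2x\,Eg^2}+C\Big(n\|g\|_{op}\,x+\sqrt{n\sup_yEg(y,X_1)^2}\;x^{3/2}+\|g\|_\infty x^2\Big).$$
Here $C$ is universal, and $\|g\|_{op}$ is the norm of $g$ as an integral operator on $L_2(f\,dy)$. Centring does not increase this norm, so Plancherel's identity gives $\|g\|_{op}\le\pi L\|\chi\|_\infty$. Also $\sup_yEg(y,X_1)^2\le4L\|k\|_2^2$ and $\|g\|_\infty\le4\|\chi\|_1$. Substituting these bounds completes the proof. $\square$

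Write $W_{h,i}=W_h\mathbf 1_{[0,2^i]}$. By (2) and (3),
$$\pi\{\hat M_i(h)-M_n(h)\}=D(W_{h,i})-\int_{2^i}^\infty W_h\rho .\tag{10}$$
By (7), (8) and Assumption A,
$$\int_{2^J}^\infty|W_h|\rho\le Cb(h).\tag{11}$$
The next lemma controls the random term in (10) for all bandwidths together.

**Lemma 3** *If $\beta>s/2$ and $f\in\mathcal F$, then*
$$\Big\|\max_{0\le i\le J}\sup_{h>0}\frac{|D(W_{h,i})|}{M_n(h)}\Big\|_E\le C\Psi .$$

***Proof of Lemma 3*** *Case 1: $\beta\ge s+1/4$.* Here $T\le1/h_*$ and $\Psi=n^{-1/2}+T^{2s-2\beta}$. Let $\xi_0=\int_0^1|\hat\rho-\rho|$. For $j\ge1$ let $F_j(u)=\int_{2^{j-1}}^u(\hat\rho-\rho)$ and
$$\xi_j=2^{-j/2}\int_{I_j}|\hat\rho-\rho|+|F_j(2^j)|+2^{-j}\int_{I_j}|F_j| .$$
These variables do not depend on $h$. By Lemma 2(i) and the inequalities of Minkowski and Cauchy–Schwarz,
$$\|\xi_j\|_E\le C\big(\sqrt{e_j/n}+2^{j/2}/n\big).$$

We claim that $|D(W_h\mathbf 1_{I_j})|\le Cm(h)2^{2sj}\xi_j$ for all $h$ and $j$. If $j=0$ or $h\ge1$, then $|W_h|\le Cm$ on $I_j$, and the claim follows from the first term of $\xi_j$. If $j\ge1$ and $h<1$, then (6) gives
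$$|W_h(t)|+t|W_h'(t)|\le C(h^{2s}+1/n)t^{2s}\le Cmt^{2s}\qquad(t\ge1),$$
and the claim follows by integrating $\int_{I_j}W_h\,dF_j$ by parts.

By Lemma 1, the norm in the statement is thus at most
$$Cn^{-1/2}\sum_{j\le J}2^{(2s-\beta)j}+CT^{2s+1/2}/n .$$
The second term is at most $CT^{2s-2\beta}$. The first is at most $Cn^{-1/2}$ if $\beta>2s$. Otherwise it is at most $CJT^\beta n^{-1/2}\cdot T^{2s-2\beta}$, and $JT^\beta n^{-1/2}\to0$ because $2\beta/(4\beta+1)<1/2$.

*Case 2: $s/2<\beta<s+1/4$.* Here $2^J\le n$, and $Th_*$ exceeds a positive power of $n$. Hence
$$\Psi\ge h_*^{-2s}\sqrt T/n=h_*\sqrt T\ge\sqrt{h_*}\,\log^2n .$$
Write $D(W_{h,i})=U(\mathbf 1_{[0,2^i]})+Z_i(h)$, where
$$Z_i(h)=\Lambda(W_{h,i})+U\big((W_h-1)\mathbf 1_{[0,2^i]}\big).$$
The term $U(\mathbf 1_{[0,2^i]})$ does not depend on $h$. By Lemma 1, Lemma 2(i) and (7), it contributes at most $Ch_*^{-2s}\sum_{i\le J}2^{i/2}/n\le C\Psi$.

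To treat $Z_i$, put
$$v(h)=\int_0^nW_h^2\rho+\frac1n\int_0^n(W_h-1)^2+\frac1n .$$
Since $|W_h(t)-1|\le C|\kappa(ht)|$ and $\kappa\in L_2$, the middle term is at most $C/(nh)$. So $v(h)\le CM_n(h)$ by Lemma 1.

Let $\mathcal H=\{kn^{-3}:1\le k\le n^6\}$. Apply Lemma 2(ii) with $x=12\log n$ and take a union bound. With probability at least $1-n^{-5}$,
$$|Z_i(h)|\le C\log^2n\,\sqrt{v(h)/n}\tag{12}$$
for all $h\in\mathcal H$ and all $i\le J$.

In the norm of $L_1[0,n]$ we have $\|W_h-W_{h'}\|\le Cn^2|h-h'|$ and $\|W_h-1\|\le C\sqrt{n/h}$. Hence for each $h>0$ there is $h'\in\mathcal H$ with $\|W_h-W_{h'}\|\le C/n$. Passing from $h'$ to $h$ changes both $Z_i$ and $v$ by at most $C/n$. Since $v\ge1/n$, (12) holds on the same event for all $h>0$, with a larger $C$. On that event,
$$\frac{|Z_i(h)|}{M_n(h)}\le\frac{C\log^2n}{\sqrt{nm(h)}}\le C\sqrt{h_*}\,\log^2n\le C\Psi .$$
On its complement the ratio is at most $Cn^2$, which contributes at most $Cn^{-1/2}$ to the norm. $\square$

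For the lower bounds, fix $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=0$ and $\int\zeta^2=1$. Let $\hat\zeta$ be its Fourier transform, and put
$$A(N)=\frac1\pi\int_0^\infty W_h(Nu)|\hat\zeta(u)|^2du .$$
The two terms of $W_h$ have opposite signs. The next lemma shows that they cannot cancel at two neighbouring scales.

**Lemma 4** *For every $h>0$ and $t\ge1$ there is an integer $N\in[t,4t]$ with $|A(N)|\ge c\,q(t)$.*

***Proof of Lemma 4*** Splitting $W_h$ as in (2), write $A(N)=\Gamma(hN)-\Gamma_0(hN)/n$. The function $\Gamma_0$ is bounded. By dominated convergence, $\Gamma(v)\sim\gamma_0v^{2s}$ with $\gamma_0>0$ and $\Gamma_0(v)\to1$ as $v\to0$, while $\Gamma(v)\to1$ as $v\to\infty$. The function $\Gamma$ is continuous. It is positive on $(0,\infty)$, because $\hat\zeta$ has isolated zeros and $\kappa\ne1$ on a punctured neighbourhood of $0$.

Choose $v_0$ so that $\Gamma(v)/(\gamma_0v^{2s})$ and $\Gamma_0(v)$ lie in $[3/4,5/4]$ for $v\le2v_0$. Let $N_1=\lceil t\rceil$, $v=hN_1$ and $y=\gamma_0v^{2s}$.

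- If $v>v_0$, then $A(N_1)\ge c-C/n$.
- If $v\le v_0$ and $y\le1/(2n)$, then $-A(N_1)\ge\frac3{4n}-\frac5{8n}=\frac1{8n}$.
- If $v\le v_0$ and $y>1/(2n)$, then $A(2N_1)\ge12y-\frac52y\ge y$, since $2^{2s}\ge16$.

In each case the bound is at least $c\,q(t)$. $\square$

***Proof of Theorem 1*** (i) We prove, for both values of $\ell$, that
$$r_f(\hat M_J,h)\le C\psi_\ell(h).\tag{13}$$
Use (10) with $i=J$. The tail integral is bounded by (11). By Lemma 2(i) and (8), $\|U(W_{h,J})\|_E\le Cq(T)\sqrt T/n\le Cb$.

For the linear part, Lemma 2(i) and Assumption A give
$$\|\Lambda(W_{h,J})\|_E\le\frac C{\sqrt n}\Big[q(1)+\max_{1\le t\le2^J}(1\wedge ht)^{2s}t^{-\beta}\Big].$$
The maximum is attained at $t=1$ or at $t_h=\bar h^{-1}\wedge2^J$. The value at $t=1$ is at most $q(1)$.

If $t_h^{2\beta+1}\ge n$, then $t_h^{-\beta}/\sqrt n\le\sqrt{t_h}/n$, so the value at $t_h$ contributes at most $Cb$ by (8). Otherwise $t_h=1/\bar h$, because $T^{2\beta+1}\ge n$. In that case $nh^{2\beta+1}\ge1$ and the value at $t_h$ is $\bar h^\beta$. By Lemma 1,
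$$\frac{\|\Lambda(W_{h,J})\|_E}{M_n}\le\frac Cm\Big[b+\frac{q(1)+\bar h^\beta\mathbf 1\{nh^{2\beta+1}\ge1\}}{\sqrt n}\Big].$$
By Lemmas 1 and 2(i), the left side is also at most $C(nM_n)^{-1/2}\le Cm^{-1}\sqrt{m/n}$. The smaller of these two bounds is at most $C(a+b)/m$. This proves (13).

(ii) We use random signs, as in Ingster [17] and Bickel and Ritov [1]. We combine them with the Cauchy–Schwarz argument behind the constrained risk inequality of Brown and Low [4]. Fix $h$ and $S$, and let $\bar r=\sup_{f\in\mathcal F}r_f(S,h)$.

*The perturbations.* Given $t\ge1$, take $N$ from Lemma 4. For $\sigma\in\{-1,1\}^N$ and a constant $0<c_0\le1/(8\|\zeta\|_\infty)$, put
$$\Delta_\sigma(y)=\sum_{k=0}^{N-1}\sigma_k\zeta(Ny-k),\qquad f_{x,\sigma}=f_0+x\Delta_\sigma,\qquad\theta=c_0\Big(t^{-\beta}\wedge\sqrt{m/q(t)}\Big).$$
Let $|x|\le2\theta$. Then $f_{x,\sigma}$ is a density, and it is at least $1/4$ on $[0,1]$.

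The summands of $\Delta_\sigma$ have disjoint supports, so $\|\Delta_\sigma^{(j)}\|_2=N^j\|\zeta^{(j)}\|_2$ for integers $j\ge0$. Hölder's inequality then gives $\int|u|^{2\beta}|\hat\Delta_\sigma(u)|^2du\le CN^{2\beta}$. Hence all these densities lie in $\mathcal F_\beta(L_0)$ for a suitable $L_0=L_0(\beta)$. By (2) and (6) they also satisfy
$$M_n(h;f_{x,\sigma})\le C\{m+x^2(1\wedge hN)^{2s}\}\le Cm .$$

By (2),
$$M_n(h;f_{x,\sigma})=M_n(h;f_0)+xB_\sigma+x^2A_\sigma,$$
where $B_\sigma$ is linear in $\sigma$ and $A_\sigma=\pi^{-1}\int_0^\infty W_h|\hat\Delta_\sigma|^2$. The average of $|\hat\Delta_\sigma(u)|^2$ over $\sigma$ is $N^{-1}|\hat\zeta(u/N)|^2$. So $A_\sigma$ has average $A(N)$, and $B_\sigma$ has average zero.

Let $g$ be one of these densities and $\Pi$ a prior on them. Let $\mathcal I$ be the second moment, under $g$, of the likelihood ratio of the $\Pi$-mixture of sample laws to the sample law under $g$. The mixture expectation of $S(h)$ is within $Cm\bar r$ of $\int M_n(h;f)\,d\Pi(f)$. By Cauchy–Schwarz, it is also within $Cm\sqrt{\mathcal I}\,r_g(S,h)$ of $M_n(h;g)$. Hence
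$$\Big|\int M_n(h;f)\,d\Pi(f)-M_n(h;g)\Big|\le Cm\big\{\bar r+\sqrt{\mathcal I}\,r_g(S,h)\big\}.\tag{14}$$

*The term $a$.* Take $c_0=1/(8\|\zeta\|_\infty)$, $1\le t\le n^{1/(2\beta+1)}$ and $\eta=c_0/\sqrt{2n}$. Since $m\ge1/n$ and $q\le2$, we have $\eta\le\theta$. Choose $\sigma$ with $|A_\sigma|\ge|A(N)|$.

The increments of $x\mapsto M_n(h;f_{x,\sigma})$ over $[\theta,\theta+\eta]$ and over $[-\theta,-\theta+\eta]$ differ by $4\theta\eta A_\sigma$. So one of them is at least $c\,\theta\eta\,q(t)$ in absolute value. Apply (14) to the two endpoints of that interval, for which $\mathcal I\le(1+4\eta^2)^n\le C$. This gives
$$\bar r\ge\frac c{m\sqrt n}\Big\{q(t)t^{-\beta}\wedge\sqrt{q(t)m}\Big\}.$$
Take $t=1$ and recall that $q(1)\le2m$. When $nh^{2\beta+1}\ge1$, take also $t=1/\bar h$, for which $q(t)\ge1$. Together these choices give
$$\bar r\ge c\,a/m.\tag{15}$$

*The term $b$.* By (8), choose $t\ge T_\ell$ with $q(t)t^{-2\beta}\ge b_\ell/2$. Let $g=f_0$, and let $\Pi$ be uniform on the densities $f_{\theta,\sigma}$. With independent uniform $\sigma,\sigma'$,
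$$\mathcal I=E\Big(1+\frac{2\theta^2}N\sum_k\sigma_k\sigma_k'\Big)^n\le\cosh^N\Big(\frac{2n\theta^2}N\Big)\le\exp\Big(\frac{2n^2\theta^4}N\Big)\le e^{2c_0^4\ell}.$$
The last step uses $T_\ell^{4\beta+1}=n^2/\ell$. The left side of (14) equals $\theta^2|A(N)|$, which is at least $c\,c_0^2(b_\ell\wedge m)$. Therefore
$$c\,c_0^2\,(1\wedge b_\ell/m)\le\bar r+e^{c_0^4\ell}\,r_{f_0}(S,h).\tag{16}$$
With $\ell=1$ and $r_{f_0}(S,h)\le\bar r$, (15) and (16) prove (ii). $\square$

***Proof of Theorem 2*** The bound in (i) follows from (10), (11), (9) and Lemmas 1 and 3. For (4), note that $T_1\ge1/h_*$ exactly when $\beta\le s+1/4$, and that $T_1^{2s-2\beta}\le n^{-1/2}$ exactly when $\beta\ge2s+1/4$.

Part (ii) follows from Theorem 1(ii) and (9). If $\beta\le s/2$, then $\Psi_1\ge n^{1/(4\beta+1)-1/(2s+1)}\ge1$. $\square$

***Proof of Theorem 3*** Take $\ell=\log n$ and write $\hat e_j=\int_{I_j}\hat\rho$. Let $G$ be the event that $0.9\|f\|_2\le\hat\nu\le2\|f\|_2$ and
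$$|\hat e_j-e_j|\le e_j/2+16\|f\|_2\tau_j\qquad\text{for all }J_-<j\le J_+ .\tag{17}$$

We first show that $P(G^c)\le Cn^{-7}$. Uniformly over $\mathcal F$, we have $E\hat\nu^2=\|f\|_2^2+o(1)$. Changing one observation changes $\hat\nu^2$ by at most $C\log^2n/n$. By the bounded differences inequality, the condition on $\hat\nu$ fails with probability at most $2\exp(-cn/\log^4n)$.

Next apply Lemma 2(ii) with $\chi=\mathbf 1_{I_j}$ and $x=8\log n$. Bound the linear part using $y\sqrt{e_j}\le e_j/2+y^2/2$. With probability at least $1-12n^{-8}$,
$$|\hat e_j-e_j|\le\frac{e_j}2+3\sqrt{\frac{8\pi n}{n-1}}\,\|f\|_2\tau_j+C\Big(\frac xn+\frac{2^{j/2}x^{3/2}}{n^{3/2}}+\frac{2^jx^2}{n^2}\Big).$$
Since $\log^2n\le2^j\le n^2/\log^4n$, the last term is $o(\tau_j)$ uniformly in $j$. Also $3\sqrt{8\pi}<16$ and $\|f\|_2^2\ge1/L$. A union bound over $j$ now gives $P(G^c)\le Cn^{-7}$.

We have $e_j\le C2^{-2\beta j}=C\tau_j(T/2^j)^{2\beta+1/2}$. So $J$ can be chosen with $T\le2^J\le CT$ and $e_j\le\|f\|_2\tau_j$ for all $j>J$. For large $n$, $J_-<J<J_+$. On $G$, every $j\in(J,J_+]$ satisfies
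$$\hat e_j\le17.5\|f\|_2\tau_j<20\hat\nu\tau_j,$$
so $\hat J\le J$. Moreover, every $j\in(\hat J,J]$ fails (5). By (17), on $G$ such a $j$ belongs to the nonrandom set
$$\mathcal S=\{1\le j\le J:e_j\le112\|f\|_2\tau_j\}.$$
By (8),
$$\sum_{j\le J}q(2^j)\tau_j\le Cb .\tag{18}$$

(i) For $j\in\mathcal S$, Lemma 2(i) and $\tau_j\ge1/n$ give
$$\Big\|\int_{I_j}W_h\hat\rho\Big\|_E\le Cq(2^j)\Big(e_j+\sqrt{e_j/n}+2^{j/2}/n\Big)\le Cq(2^j)\tau_j .$$
On $G$, $\pi|\hat M-\hat M_J|\le\sum_{j\in\mathcal S}|\int_{I_j}W_h\hat\rho|$. On $G^c$, $|\hat M-\hat M_J|\le Cn^2$. By (18),
$$\|\hat M(h)-\hat M_J(h)\|_E\le C(b+n^{-3/2})\le C(a+b).$$
Now apply (13) and Lemma 1.

(ii) On $G$, (10), (11) and (18) give, for all $h$,
$$\pi|\hat M(h)-M_n(h)|\le\max_{i\le J}|D(W_{h,i})|+Cb(h).$$
On $G^c$, comparison with $\hat M_J$ gives the same bound with $Cn^2$ added. Since $M_n\ge c/n$, this extra term contributes at most $Cn^3P(G^c)^{1/2}\le Cn^{-1/2}$ to $R_f(\hat M)$. Lemma 3 and (9) complete the proof.

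(iii) If $a\ge b$, use (15). Otherwise $\psi\le2b/m$. Apply (16) with $c_0^4\le\delta/2$. By hypothesis, its last term is at most $2n^{-\delta/2}(1\wedge b/m)$. For large $n$ this is less than half of the left side, and the claim follows. $\square$

***Proof of Theorem 4*** The suprema defining $d(g_k)$ may be taken over rational $h$, so $\tilde g$ is measurable.

The density $f$ is an $L_2$ limit of mixtures $g_k$: convolve $f$ with a narrow normal density and then discretize the mixing law. By (2),
$$\sup_h|M_n(h;g)-M_n(h;f)|\le C\|g-f\|_2(\|g\|_2+\|f\|_2).$$
Since $\inf_hM_n(h;f)>0$, it follows that $\inf_kd(g_k)\le d(f)$. Thus the selected $g_i$ satisfies $d(g_i)\le Z$, where $Z=d(f)+1/n$.

If $d(g_i)\le1/2$, then for each $h$ we can write $\tilde M(h)/M_n(h)=(1+u)/(1+v)$ with $|u|\le Z$ and $|v|\le Z\wedge\frac12$. So $|\tilde M(h)/M_n(h)-1|\le4Z$.

If $d(g_i)>1/2$, then $Z>1/2$. In that case $0\le\tilde M(h)=M_n(h;g_1)\le Cm(h)\le CM_n(h)$ by Lemma 1, so the relative error is at most $CZ$.

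Hence $R_f(\tilde M)\le C\{R_f(S)+1/n\}$, and Theorems 2 and 3 apply. $\square$

***Proof of Proposition 1*** Write $\lambda=\lambda_n$. By (2), (7) and Lemma 1,
$$\sup_{h>0}\Big|\frac{M_n^*(h)}{M_n(h)}-1\Big|\le C\int_0^\infty(1+t)^{2s}\Big||\kappa_0(\lambda t)\hat\phi(t)|^2-\rho(t)\Big|dt .$$
We have $|\hat\phi|^2=\hat\rho+(1-\hat\rho)/n$, and the moment condition gives $0\le1-|\kappa_0(u)|^2\le C|u|^r$. By Lemma 2(i) and Minkowski's inequality,
$$R_f(M_n^*)\le C\int_0^\infty(1+t)^{2s}\Big[(\lambda t)^r\rho(t)+\frac{|\kappa_0(\lambda t)|^2}n+\frac{|\kappa_0(\lambda t)|^2|\phi(t)|}{\sqrt n}\Big]dt .$$
Now $\int_0^\infty(1+t)^{2s+2}\rho\le C$, and $\int_0^\infty(1+t)^{2j}|\kappa_0(\lambda t)|^2dt\le C\lambda^{-2j-1}$ for $0\le j\le s$. So the first two terms contribute at most $C\lambda^r$ and $C/(n\lambda^{2s+1})$. By Cauchy–Schwarz, the third contributes at most
$$C(n\lambda^{2s-1})^{-1/2}\le C\Big(\lambda^2+\frac1{n\lambda^{2s+1}}\Big).\qquad\square$$
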